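\documentclass{article}
\usepackage{amsmath,amssymb}

\begin{document}

\title{Discontinuous Solutions of a Bivariate Regression Equation for Record Values}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yanev et al. (2008) single out the exponential law among absolutely continuous distributions by regressing a function of a record value on the records $k$ steps earlier and $r$ steps later. We study how far continuity can be dropped when this function is continuous and strictly monotone and the distribution has no atom at its right endpoint. For the $p$th power of a positive variable we find all solutions, for all $k$ and $r$. Apart from finitely many initial atoms, which the regression cannot detect, non-exponential solutions exist in exactly three cases: $p=1$, $p=-(k+r)$, and $p=-1/2$ with $k=r=1$. These are the cases that give the arithmetic, geometric, and harmonic means. For other functions we prove an algebraic necessary condition for the existence of non-exponential solutions. For adjacent covariates we give a necessary and sufficient condition in terms of conics.
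\end{abstract}

\section{Introduction and main results}

Consider independent observations on a random variable $X$ with distribution function $F$, and let $l_F$ and $r_F$ be the endpoints of its support. The upper record values $X(1)<X(2)<\cdots$ are the first observation and those later ones that strictly exceed all their predecessors; see Nevzorov (2001). Fix integers $k,r\ge1$ and put
\[
s=k+r,\qquad m=k+r-1 .
\]
For a function $h$, write $\psi=h^{(m)}$ and
\begin{equation}\label{K}
M(u,v)=\frac{h(v)-h(u)}{v-u},\qquad
K(u,v)=\frac{m!}{(k-1)!(r-1)!}\,\frac{\partial^{m-1}M(u,v)}{\partial u^{r-1}\partial v^{k-1}} .
\end{equation}
We regard
\begin{equation}\label{reg}
E[\psi(X(n))\mid X(n-k)=u,\ X(n+r)=v]=K(u,v)\quad\mbox{a.s.}
\end{equation}
as an equation for $F$. Bairamov et al. (2005) introduced it for $k=r=1$. Their result was extended as follows.

\medskip
{\bf Theorem (Yanev et al. (2008)).} {\it Let $r=1$ and let $F$ be absolutely continuous. Assume that $h$ is continuous on $[l_F,r_F]$, and that on $(l_F,r_F)$ the function $\psi$ is continuous and $\partial^kM(l_F,v)/\partial v^k$ has no zero. Then (\ref{reg}) is equivalent to $F$ being a shifted exponential distribution.}
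\medskip

For $k,r\ge2$ the same authors use a second regression equation, which Yanev (2012) removes under further smoothness assumptions. Three choices of $\psi$ stand out in this work:
\begin{equation}\label{three}
\begin{array}{ll}
\psi(x)=x, & K(u,v)=(ru+kv)/s,\\[2pt]
\psi(x)=x^{-s}, & K(u,v)=u^{-r}v^{-k},\\[2pt]
\psi(x)=x^{-1/2},\ \ k=r=1,\quad & K(u,v)=2/(\sqrt u+\sqrt v).
\end{array}
\end{equation}
Here $K$ is a weighted arithmetic, a weighted geometric, and the harmonic mean of $\psi(u)$ and $\psi(v)$. With $r=1$, these choices give Corollaries 1--3 of Yanev et al. (2008).

All these results assume that $F$ is continuous. For discrete laws, regression on a single record or weak record has been studied, usually with the support fixed in advance as a set of consecutive integers. See Srivastava (1979), Weso{\l}owski and Ahsanullah (2001), and the review in Karczewski and Weso{\l}owski (2015). We know of no treatment of (\ref{reg}) in which the type and the support of $F$ are both unknown.

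We show that continuity cannot be dropped in any of the cases (\ref{three}), and that it can be dropped for every other power, apart from initial atoms. Our standing assumption is:

\medskip
(H) {\it $X$ takes values in an open interval $I$, $P(X=r_F)=0$, $h\in C^m(I)$, and $\psi$ is strictly monotone on $I$.}
\medskip

The condition at $r_F$ says only that all records exist. We take $n=k+1$; Remark (i) reduces larger $n$ to this case. Equation (\ref{reg}) does not see the size of an atom at $l_F$, so we say that $F$ is of {\it exponential type} if
\[
F(x)=1-\theta e^{-c(x-l_F)}\qquad(x\ge l_F>-\infty),\qquad c>0,\quad 0<\theta\le1 .
\]
A law on an increasing sequence $(x_j)$ is specified by its odds
\[
w_j=\frac{P(X=x_j)}{P(X>x_j)},\qquad\mbox{since}\quad P(X>x_j)=\prod_{i\le j}(1+w_i)^{-1}.
\]

{\bf Theorem 1.} {\it Assume (H) with $I=(0,\infty)$ and $\psi(x)=x^p$, $p\ne0$. Then (\ref{reg}) holds if and only if $F$ is of exponential type or is one of the following discrete laws, where $c,d,\alpha>0$ and $q>1$.

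A. $p=1$, $\ x_j=d(j+\alpha)$, $\ w_j=c$.

B. $p=-(k+r)$, $\ x_j=dq^j$, $\ w_j=cq^j$.

C. $p=-1/2$, $\ k=r=1$, $\ x_j=d(j+\alpha)^2$, $\ w_j=c(j+\alpha)$.

\noindent In each case $j=0,1,\ldots$, and $w_0$ may be replaced by any positive number. In case B the index may instead run over all integers.}
\medskip

For general $h$, a non-exponential solution forces an algebraic relation.

\medskip
{\bf Theorem 2.} {\it Assume (H). If $F$ satisfies (\ref{reg}) and is not of exponential type, then there are real polynomials $a_0,a_1,a_2$, not all zero, such that
\begin{equation}\label{quad}
a_2(x)h(x)^2+a_1(x)h(x)+a_0(x)=0
\end{equation}
along an infinite increasing sequence of atoms of $F$.}
\medskip

For adjacent covariates we can say exactly which functions are exceptional.

\medskip
{\bf Theorem 3.} {\it Let $k=r=1$. Under (H), equation (\ref{reg}) has a solution not of exponential type if and only if $I$ contains a sequence $x_0<x_1<\cdots$ tending to infinity such that, for some constants $\tau\ge1,\alpha,\beta$ and all $j\ge1$,
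\begin{equation}\label{conic}
\begin{gathered}
x_{j+1}+x_{j-1}=2\tau x_j+\alpha,\qquad h(x_{j+1})+h(x_{j-1})=2\tau h(x_j)+\beta,\\
h'(x_j)=M(x_{j-1},x_{j+1}).
\end{gathered}
\end{equation}
The odds $w_j=c(x_{j+1}-x_{j-1})$, $j\ge1$, with any $c,w_0>0$, then define a solution. Every solution not of exponential type has this form to the right of some point.}
\medskip

{\bf Remarks.} (i) Let $n>k+1$. The proof of Lemma~1 shows that (\ref{reg}) is equivalent to the equation with $n=k+1$ for the law obtained from $F$ by removing at most $n-k-1$ initial atoms and renormalizing. The solutions listed above satisfy (\ref{reg}) for every $n>k$.

(ii) The laws in case A are geometric, up to the mass at $x_0$. That they satisfy (\ref{reg}) is an easy consequence of the classical fact that their record spacings are i.i.d.

(iii) Case C shows that the degree two in (\ref{quad}) cannot be lowered in general. Condition (\ref{conic}) implies that the graph of $h$ touches a parabola ($\tau=1$) or a hyperbola ($\tau>1$) at every $x_j$, $j\ge1$. For $k+r\ge3$ and $\psi$ not a power, we prove only the necessary condition (\ref{quad}).

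\medskip
Section 2 contains the proofs. The main step is that, on a discrete support, the equation for $u<v$ eventually forces a companion equation for $u>v$. Section 3 treats monotone transformations and gives examples.

\section{Proofs of Theorems 1, 2 and 3}

Differentiating $M(u,v)=\int_0^1h'(u+t(v-u))\,dt$ gives
\begin{equation}\label{beta}
K(u,v)=E\,\psi(u+(v-u)B),\qquad B\sim\mbox{Beta}(k,r),
\end{equation}
a representation found in Yanev (2017). We use it for $u>v$ as well as for $u<v$.

Put $W(dx)=F(dx)/(1-F(x))$, and let $\Sigma$ be the part of the support of $F$ that lies in $I\cap(-\infty,r_F)$. For $u<v$ define $S_0=1$ and
\begin{align*}
S_l(u,v)&=W^{\otimes l}\{u<t_1<\cdots<t_l<v\},\\
N(u,v)&=\int_{(u,v)}\psi(t)\,S_{k-1}(u,t)\,S_{r-1}(t,v)\,W(dt).
\end{align*}

{\bf Lemma 1.} {\it Equation (\ref{reg}) holds if and only if}
\begin{equation}\label{main}
N(u,v)=K(u,v)\,S_m(u,v)\qquad\mbox{\it for all }u<v\mbox{ \it in }\Sigma .
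\end{equation}

{\bf Proof.} The records form a Markov chain with transition law $F(dy)/(1-F(x))$ on $y>x$. Hence $(X(1),\ldots,X(m+2))$ has the law
\[
W(du)\,W(dt_1)\cdots W(dt_m)\,F(dv),\qquad u<t_1<\cdots<t_m<v,
\]
with $X(k+1)=t_k$. Thus (\ref{reg}) says that (\ref{main}) holds $W\otimes W$-almost everywhere.

Let $u<v$ be in $\Sigma$. Replace each of these two points that is not an atom by its $\varepsilon$-neighbourhood. The resulting product set has positive measure, so it contains a pair satisfying (\ref{main}). Letting $\varepsilon\to0$ gives (\ref{main}) at $(u,v)$ by dominated convergence.

For $n>k+1$, the law of $(X(n-k),\ldots,X(n+r))$ has the extra factor $S_{n-k-1}(-\infty,u)$. Its zero set is empty or is a left half-line on which $F$ consists of at most $n-k-1$ atoms. Conditioning $X$ on the complement leaves $W$ unchanged there. This proves Remark (i) as well. \hfill$\Box$

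\medskip
{\bf Lemma 2.} {\it Let $F$ satisfy (\ref{reg}). Both endpoints of any gap in its support are isolated points of the support. If there is no gap, then $F$ is of exponential type.}

\medskip
{\bf Proof.} We may assume that $\psi$ increases. Let $(c,d)$ be a gap. By (H), $c,d\in\Sigma$. Suppose that points $v\in\Sigma$ decrease to $d$. Then $S_m(c,v)>0$, and (\ref{main}) makes $K(c,v)$ an average of $\psi$ over $[d,v)$. In the limit $K(c,d)=\psi(d)$, which contradicts (\ref{beta}). The point $c$ is treated in the same way.

Now let the support be an interval, and suppose that $c>l_F$ is an atom. Fix $v\in(c,r_F)$. Let $u\uparrow c$ in (\ref{main}) and subtract the equation for $u=c$. For $k=1$ this gives $K(c,v)=\psi(c)$, which is false. For $k\ge2$ it gives, together with (\ref{main}),
\begin{equation}\label{two}
\int_{(c,v)}[\psi(t)-\psi(t_0)]\,S_l(c,t)\,S_{r-1}(t,v)\,W(dt)=0\qquad(l=k-2,\ k-1),
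\end{equation}
where $t_0\in(c,v)$ is defined by $\psi(t_0)=K(c,v)$.

The series $\sum_lS_l(c,t)z^l$ equals $e^{\omega z}\prod(1+W\{x\}z)$, where $\omega$ is the continuous mass of $W$ on $(c,t)$ and the product runs over the atoms in $(c,t)$. It is a limit of polynomials with real zeros, so $S_l(c,t)$ is log-concave in $l$ by Newton's inequalities. Increasing $t$ convolves this sequence with a non-negative one. Therefore $g(t)=S_{k-1}(c,t)/S_{k-2}(c,t)$ is non-decreasing. Also $0<g(t)\le S_1(c,t)\to0$ as $t\downarrow c$. So $[\psi(t)-\psi(t_0)][g(t)-g(t_0)]$ is non-negative, and positive near $c$. This contradicts (\ref{two}).

Thus $R=-\ln(1-F)$ is continuous and strictly increasing on $(l_F,r_F)$, and $W=dR$ there. With $Q=R^{-1}$, equation (\ref{main}) becomes
\[
E\,\psi\big(Q(a+(b-a)B)\big)=E\,\psi\big(Q(a)+(Q(b)-Q(a))B\big)\qquad(a<b).
\]
If $Q$ were not affine, it would lie strictly on one side of its chord inside some interval $[a,b]$, and the two sides would differ. So $R$ is affine. As $R\ge0$ and $R(r_F-)=\infty$, the law is of exponential type. \hfill$\Box$

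\medskip
The right endpoint of a gap is isolated and smaller than $r_F$, so it begins another gap. A solution not of exponential type therefore has consecutive isolated atoms $x_0<x_1<\cdots$. Put $w_j=W\{x_j\}$ and define
\[
\sum_ie_i(b)z^i=\prod_{0\le j<b}(1+w_jz),\qquad \sum_if_i(a)z^i=\prod_{0\le j\le a}(1+w_jz)^{-1}.
\]
For {\it all} indices $a,b\ge0$ set $S_l[a,b]=\sum_{i=0}^lf_i(a)e_{l-i}(b)$ and
\begin{align}
N[a,b]&=\Big(\sum_{j<b}-\sum_{j\le a}\Big)\psi(x_j)\,w_j\,S_{k-1}[a,j]\,S_{r-1}[j,b]\nonumber\\
&=\sum_{i<k}f_i(a)U_i(b)-\sum_{i<r}V_i(a)e_i(b),\label{sep}
\end{align}
where
\begin{align*}
U_i(b)&=\sum_{j<b}\psi(x_j)\,w_j\,e_{k-1-i}(j)\,S_{r-1}[j,b],\\
V_i(a)&=\sum_{j\le a}\psi(x_j)\,w_j\,S_{k-1}[a,j]\,f_{r-1-i}(j).
\end{align*}
For $a<b$ we have $S_l[a,b]=S_l(x_a,x_b)$ and $N[a,b]=N(x_a,x_b)$. For $a\ge b$ we have $S_l[a,b]=(-1)^lH_l(w_b,\ldots,w_a)$, where $H_l$ is the complete symmetric polynomial of degree $l$. Neither $S_l[a,b]$ nor $N[a,b]$ depends on where the numbering starts.

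\medskip
{\bf Lemma 3.} {\it After deleting finitely many initial terms of $(x_j)$ and renumbering,
\begin{equation}\label{all}
N[a,b]=K(x_a,x_b)\,S_m[a,b]\qquad\mbox{for all }a\ne b .
\end{equation}
In particular, for $a>b$,}
\begin{equation}\label{weak}
K(x_a,x_b)=\sum_{j=b}^a\psi(x_j)\,\frac{H_{r-1}(w_b,\ldots,w_j)\,w_j\,H_{k-1}(w_j,\ldots,w_a)}{H_m(w_b,\ldots,w_a)} .
\end{equation}

{\bf Proof.} By Leibniz' rule, $L(u,v)=(v-u)^mK(u,v)$ has the form
\begin{equation}\label{L}
L(u,v)=C_0[h(v)-h(u)]+\sum_{i=1}^{m-1}(v-u)^i[C_ih^{(i)}(u)+C_i'h^{(i)}(v)],\quad C_0\ne0 .
\end{equation}
So there are vectors $\mu(a),\nu(b)$ in a finite-dimensional space with
\[
(x_b-x_a)^mN[a,b]-L(x_a,x_b)S_m[a,b]=\langle\mu(a),\nu(b)\rangle .
\]
This vanishes for $a<b$. The spaces $\mbox{span}\{\nu(b):b\ge j\}$ decrease with $j$, so they coincide from some $j_0$ on. Every $\mu(a)$ is orthogonal to this common space. Hence the expression vanishes for all $a$ and all $b\ge j_0$. Writing out (\ref{all}) for $a>b$ and cancelling $(-1)^m$ gives (\ref{weak}). \hfill$\Box$

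\medskip
From now on $(x_j)$ is numbered as in Lemma~3. The right side of (\ref{weak}) is the mean of $\psi(x_{j_r})$ when $b\le j_1\le\cdots\le j_m\le a$ is drawn with probability proportional to $w_{j_1}\cdots w_{j_m}$. Laws of this form govern the weak records of Vervaat (1973). The passage from strict to weak inequalities is an instance of combinatorial reciprocity; see Stanley (1974).

\medskip
{\bf Lemma 4.} {\it There are an infinite set $\mathcal J$ of indices and an irreducible complex curve $\Gamma:\Phi(x,y)=0$, with $\deg_y\Phi\le2$, that contains $(x_j,h(x_j))$ for all $j\in\mathcal J$.

If $\deg_y\Phi=2$, then $e_i(j)$ and $f_i(j)$, for $i\le m$ and $j\in\mathcal J$, are the values at these points of rational functions $\hat e_i,\hat f_i$ on $\Gamma$. Moreover, for all but finitely many $\omega\in\Gamma$, the function $\sum_i\hat f_i(\omega)\hat e_{m-i}$ vanishes to order at least $m$ at the other point of $\Gamma$ with the same abscissa as $\omega$.}

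\medskip
{\bf Proof.} We have
\[
e_i(j+1)-e_i(j)=w_je_{i-1}(j),\qquad f_i(j)-f_i(j-1)=-w_jf_{i-1}(j).
\]
By induction on the top index, a non-trivial linear combination of $e_0,\ldots,e_m$ is a non-zero constant or is eventually strictly monotone, and so it eventually has a fixed strict sign. Thus the $e_i$ are linearly independent on every infinite set of indices. The same holds for the $f_i$.

Let $\xi_j$ be the point whose coordinates are $x_j$, $y_j=h(x_j)$, $w_j$, $1/w_j$ and the numbers $h^{(i)}(x_j)$, $e_i(j)$, $f_i(j)$ $(i\le m)$, $U_i(j)$, $V_i(j)$. Choose an irreducible component $Z$ of the complex Zariski closure of $\{\xi_j\}$ for which $\mathcal J=\{j:\xi_j\in Z\}$ is infinite. The points $\xi_j$, $j\in\mathcal J$, are Zariski dense in $Z$. Since $N$, $L$ and $S_m$ are polynomials in $(\xi_a,\xi_b)$, for all $\xi,\eta\in Z$ we get
\begin{gather}
(x(\eta)-x(\xi))^mN(\xi,\eta)=L(\xi,\eta)\,S_m(\xi,\eta),\label{Z1}\\
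S_m(\xi,\xi)=(-w(\xi))^m\ne0 .\label{Z2}
\end{gather}

At a smooth point $\xi$ of $Z$, let $O_l(\xi)\subset\mathbb C^{m+1}$ be the span of the partial derivatives of order at most $l$ of $f=(f_0,\ldots,f_m)$. On a dense Zariski open set, $O_0,\ldots,O_m$ have their maximal dimensions. If $O_l=O_{l+1}$ there, then $O_l$ is locally constant. It then contains the values of $f$ on a Zariski dense set, so it equals $\mathbb C^{m+1}$ by linear independence. Hence $\dim O_{m-1}\ge m$ on that open set. The same argument applies to $e=(e_0,\ldots,e_m)$. Let $Z^0$ be a dense Zariski open set of smooth points at which both bounds hold and $dx\ne0$.

Suppose that $\xi,\eta\in Z^0$ have the same $x$ and different $y$. By (\ref{L}), $L(\xi,\eta)\ne0$. By (\ref{Z1}), $S_m$ and all its derivatives of order less than $m$ vanish at $(\xi,\eta)$. So $(e_m(\eta),\ldots,e_0(\eta))$ annihilates $O_{m-1}(\xi)$. Since $e_0=1$, it follows that $e(\eta)$ is determined by $\xi$. In the same way, $f(\xi)$ is determined by $\eta$.

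If $\xi,\eta,\zeta\in Z^0$ had the same $x$ and three different values of $y$, we would get $e(\eta)=e(\zeta)$. Then $S_m(\eta,\eta)=S_m(\eta,\zeta)=0$, contrary to (\ref{Z2}). So the image of $Z^0$ under $(x,y)$ has at most two points over each $x$. This image is constructible and infinite. Its closure is therefore an irreducible curve $\Gamma$ with $\deg_y\Phi\le2$, and the image omits only finitely many points of $\Gamma$.

If $\deg_y\Phi=2$, the preceding argument shows that $e$ and $f$ are constant on all but finitely many fibres of $Z^0\to\Gamma$. Hence they are rational functions on $\Gamma$. We delete from $\mathcal J$ the finitely many indices at which these functions are undefined. The order of vanishing follows from (\ref{Z1}), because $dx\ne0$ on $Z^0$. \hfill$\Box$

\subsection{Proof of Theorem 1}

{\it Sufficiency.} If $F$ is of exponential type, then $W$ is a multiple of Lebesgue measure on $(l_F,\infty)$, and (\ref{main}) reduces to (\ref{beta}).

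For A and B, consider the tuples $a<j_1<\cdots<j_m<b$. Each has $s$ spacings. Moving the first $k$ spacings to the end is a bijection $(j_i)\mapsto(j_i')$ of the set of tuples, and
\[
\sum j_i'=\sum j_i+ra+kb-sj_k .
\]
Summing over all tuples shows that $j_k$ has average $(ra+kb)/s$, which is (\ref{main}) in case A. Exponentiating first gives
\[
\sum q^{-sj_k}q^{j_1+\cdots+j_m}=q^{-ra-kb}\sum q^{j_1+\cdots+j_m}.
\]
This form of the $q$-Vandermonde identity is (\ref{main}) in case B. In case C, $\psi(x_j)w_j$ is constant and $w_j$ is linear in $j$. So for $b\ge a+2$ the ratio $N/S_1$ equals $2/(\sqrt{x_a}+\sqrt{x_b})$, as required.

\medskip
{\it Necessity.} Let $F$ be a solution not of exponential type, and take $(x_j)$ from Lemma~3. We first collect the equations for nearby indices. For $b=a+s$ and $b=a+s+1$, (\ref{main}) gives
\begin{gather}
K(x_a,x_{a+s})=x_{a+k}^p,\label{f1}\\
K(x_a,x_{a+s+1})\sum_{i=1}^s\frac1{w_{a+i}}=x_{a+k+1}^p\sum_{i=1}^k\frac1{w_{a+i}}+x_{a+k}^p\sum_{i=k+1}^s\frac1{w_{a+i}}.\label{f2}
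\end{gather}
Put $\lambda_j=x_{j+1}/x_j$ and $\rho_j=w_{j+1}/w_j$. Equation (\ref{weak}) with $(a,b)=(j+1,j)$ reads
\begin{equation}\label{r1}
T(\rho_j)=\frac{K(\lambda_j,1)-\lambda_j^p}{1-\lambda_j^p},\qquad T(\rho)=\frac{1+\rho+\cdots+\rho^{k-1}}{1+\rho+\cdots+\rho^m}.
\end{equation}
The function $T$ decreases strictly from $1$ to $0$. With $(a,b)=(j+2,j)$ we get
\begin{equation}\label{r2}
K(\lambda_j\lambda_{j+1},1)=\pi_0+\pi_1\lambda_j^p+\pi_2(\lambda_j\lambda_{j+1})^p,
\end{equation}
where $\pi_0,\pi_1,\pi_2$ are the three probabilities in (\ref{weak}).

Next, put $\Delta_a=\ln(x_{a+s}/x_a)$ and
\[
\Lambda_a=\sum_{i=0}^{k-1}\sum_{l=k}^m\ln\frac{x_{a+l}}{x_{a+i}}>0,\qquad \varphi(\Delta)=\frac sp\ln K(1,e^\Delta)-k\Delta .
\]
From (\ref{f1}) and the definitions,
\begin{equation}\label{lyap}
\Lambda_{a+1}=\Lambda_a-\varphi(\Delta_a),\qquad \frac{\Lambda_a}{kr}\le\Delta_a\le\Lambda_a+\Lambda_{a+1}.
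\end{equation}
By (\ref{beta}), $K^{1/p}$ is a power mean, so it increases strictly with $p$. By (\ref{three}), $\varphi\equiv0$ for $p=-s$. Hence $\varphi(\Delta)$ has the sign of $p+s$ for every $\Delta>0$.

\medskip
{\it Step 1: $p<-s$ is impossible.} Here $\Lambda_a$ increases. If $(\lambda_j)$ were bounded, $\Delta_a$ would stay in a compact subset of $(0,\infty)$. Then $\Lambda_a\to\infty$, contrary to (\ref{lyap}). So $\lambda_j\to\infty$ along a subsequence.

Write the right side of (\ref{r1}) as $\lambda_j^{-r}G(\lambda_j)$. Comparison with the exponent $-s$ gives $G(\lambda)<\lambda^rK(\lambda,1)<1$ for $\lambda>1$. Also $G(1+)=k/s$. As $\lambda\to\infty$, both $G(\lambda)$ and $\lambda^rK(\lambda,1)$ tend to
\[
C=\int_0^\infty(1+y)^py^{r-1}dy\Big/\int_0^\infty(1+y)^{-s}y^{r-1}dy\in(0,1).
\]
Therefore $\sup G<1$.

Along the subsequence, (\ref{r1}) gives $\rho_j\to\infty$ and $\rho_j^{-r}\sim C\lambda_j^{-r}$. Hence $H_l(w_j,w_{j+1},w_{j+2})\sim H_l(w_{j+1},w_{j+2})$, whatever the size of $\rho_{j+1}$. It follows that
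\[
\pi_0\sim\rho_j^{-r}\,T(\rho_{j+1}),\qquad\pi_1\sim T(\rho_{j+1}).
\]
Multiplying (\ref{r2}) by $(\lambda_j\lambda_{j+1})^r$ and using $p+r<0$, we obtain $C=C\,G(\lambda_{j+1})+o(1)$. This contradicts $\sup G<1$.

\medskip
{\it Step 2: $p=-s$.} The right side of (\ref{r1}) is now $T(\lambda_j)$. So $\rho_j=\lambda_j$, and $w_j$ is proportional to $x_j$. Write $(u,y,v)=(x_j,x_{j+1},x_{j+2})$, and multiply (\ref{weak}) for $(a,b)=(j+2,j)$ by $u^kv^rH_m(u,y,v)$. The left side becomes the sum of all monomials of degree $m$ in $u,y,v$. The first and last terms on the right give the monomials divisible by $v^r$ and by $u^k$, respectively. After cancelling them we are left with
\[
\sum_{i=0}^{k-1}\sum_{l=0}^{r-1}u^iv^ly^{m-i-l}=u^kv^r\sum_{i=0}^{r-1}\sum_{l=0}^{k-1}u^iv^ly^{-1-i-l}.
\]
The left side increases in $y$, the right side decreases, and they agree at $y=\sqrt{uv}$. So $(x_j)$ is a geometric progression, and $(x_j,w_j)$ has the form B.

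\medskip
{\it Step 3: growth rates for $p>-s$.} Now $\Lambda_a$ decreases. Thus $\Delta_a$ is bounded and $\varphi(\Delta_a)\to0$, which forces $\delta_j=\ln\lambda_j\to0$. From $EB=k/s$ and $E[B(1-B)]=kr/(s(s+1))$ we find
\begin{gather*}
\varphi(\Delta)=\frac{kr(p+s)}{2s(s+1)}\Delta^2+O(\Delta^3),\qquad
T(e^\varepsilon)=\frac ks-\frac{kr}{2s}\varepsilon+O(\varepsilon^2),\\
\frac{K(e^\delta,1)-e^{p\delta}}{1-e^{p\delta}}=\frac ks-\frac{kr(1-p)}{2s(s+1)}\delta+O(\delta^2).
\end{gather*}
Put $\kappa=(s+1)/(s+p)>0$. Then (\ref{r1}) gives
\begin{equation}\label{rho}
\ln\rho_j=(1-1/\kappa)\,\delta_j+O(\delta_j^2).
\end{equation}
In particular $\rho_j\to1$, so the $\pi_i$ tend to their values $\pi_i^*>0$ for equal weights. With equal weights the $s$ spacings are exchangeable, whence $\pi_1^*+2\pi_2^*=2r/s$. To first order, (\ref{r2}) is
\[
\frac rs(\delta_j+\delta_{j+1})=\pi_1^*\delta_j+\pi_2^*(\delta_j+\delta_{j+1})+o(\delta_j+\delta_{j+1}).
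\]
So $\delta_{j+1}\sim\delta_j$, $\Delta_j\sim s\delta_j$ and $\Lambda_j\sim krs\,\delta_j/2$. Now (\ref{lyap}) yields $\Lambda_{j+1}^{-1}-\Lambda_j^{-1}\to2/(krs\kappa)$, and hence $\delta_j\sim\kappa/j$. Together with (\ref{rho}) this gives
\begin{equation}\label{growth}
x_j=j^{\kappa+o(1)},\qquad w_j=j^{\kappa-1+o(1)},\qquad e_i(j),\ |f_i(j)|=x_j^{i+o(1)}.
\end{equation}
For the last estimate, bound above by $(w_0+\cdots+w_j)^i$, and bound below by keeping only the products with distinct indices in $[j/2,j)$.

\medskip
{\it Step 4: $p>0$.} Fix $a$ and let $b\to\infty$. Since $EB^{p-1}<\infty$, (\ref{beta}) gives
\[
K(x_a,x_b)=c_0x_b^p\,[1+c_1x_a/x_b+o(1/x_b)]
\]
with constants $c_0,c_1>0$. By (\ref{all}) and (\ref{growth}),
\[
N[a,b]=c_0x_b^p\,e_m(b)\Big[1+c_1\frac{x_a}{x_b}+f_1(a)\frac{e_{m-1}(b)}{e_m(b)}+o(1/x_b)\Big].
\]
On the other hand, $|U_i(b)|\le x_b^{p+m-i+o(1)}$ and $r-1<p+m-1$. So (\ref{sep}) gives
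\[
N[a,b]=U_0(b)+f_1(a)U_1(b)+o(x_b^{p-1}e_m(b)),
\]
where $U_1=0$ if $k=1$. Comparing the two expansions, we get $x_a=\alpha_b+\beta_bf_1(a)+o(1)$, with $\alpha_b,\beta_b$ independent of $a$. The cases $a=0,1$ show that $\alpha_b$ and $\beta_b$ converge. Thus $x_a$ is an affine function of $f_1(a)=-(w_0+\cdots+w_a)$, that is, $(x_{j+1}-x_j)/w_{j+1}$ is constant.

By Lemma~3 we may also fix $b$ and let $a\to\infty$. The same computation applies with $(k,B,U_i,e_i,f_i)$ replaced by $(r,1-B,-V_i,f_i,e_i)$. It shows that $x_b$ is an affine function of $e_1(b)$, so $(x_{j+1}-x_j)/w_j$ is constant too. Hence $\rho_j$ is constant, and it equals its limit $1$. So $w_j$ is constant, $(x_j)$ is an arithmetic progression, and $\kappa=1$. Thus $p=1$, and $(x_j,w_j)$ has the form A.

\medskip
{\it Step 5: $-s<p<0$.} We may take $h$ to be a multiple of $x^{p+m}\ln x$ if $p$ is an integer, and of $x^{p+m}$ otherwise. Unless $2p$ is an odd integer, the functions $x^ih(x)^l$ $(i\ge0,\ l=0,1,2)$ have distinct orders of growth. As $x_j\to\infty$, this would contradict Lemma~4.

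So $2p$ is odd. Then $\Gamma$ is the curve $y^2=\mbox{const}\cdot x^{2p+2m}$, which has the rational parameter $t=\sqrt x$. By Lemma~4 and Newton's identities, for $1\le l\le m$ there are rational functions $\sigma_l^\pm$ such that
\[
\sum_{i<j}w_i^l=\sigma_l^-(\sqrt{x_j}),\qquad\sum_{i\le j}w_i^l=\sigma_l^+(\sqrt{x_j})\qquad(j\in\mathcal J).
\]
By (\ref{growth}), $\sigma_1^+-\sigma_1^-$ grows at infinity with exponent $2(1-1/\kappa)$. This exponent is an integer, and it lies in $(0,2)$ because $\kappa>1$. Hence $\kappa=2$. Using (\ref{growth}) again, we see that $\sigma_l^\pm$ grow with exponent $l+1$ and their difference with exponent $l$. So $\sigma_l^\pm(t)=\gamma_lt^{l+1}+O(t^l)$ with a common $\gamma_l\ne0$.

In terms of these functions,
\[
S(t,t'):=\sum_i\hat f_i(t)\,\hat e_{m-i}(t')=[z^m]\exp\sum_{l=1}^m\frac{(-1)^{l-1}z^l}{l}\,[\sigma_l^-(t')-\sigma_l^+(t)],
\]
where $[z^m]$ denotes the coefficient of $z^m$. Suppose that $m\ge2$. Put $t'=-t-y\sqrt t$ and let $t\to\infty$. The $l$th bracket in the sum, divided by $t^{3l/2}$, tends to $2\gamma_1y$ for $l=1$, to $-2\gamma_2$ for $l=2$, and to $0$ for $l\ge3$. Therefore
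\[
t^{-3m/2}\,S(t,-t-y\sqrt t)\longrightarrow[z^m]\exp(2\gamma_1yz+\gamma_2z^2),
\]
locally uniformly in $y\in\mathbb C$. By Lemma~4 the left side has a zero of order at least $m$ at $y=0$. But the coefficient of $y^{m-2}$ in the limit is not zero. This contradiction shows that $m=1$.

So $k=r=1$, and $\kappa=2$ means that $p=-1/2$. Equation (\ref{f1}) makes $(\sqrt{x_j})$ an arithmetic progression, and (\ref{f2}) determines $w_{j+1}/w_j$ for $j\ge1$. Since the laws C satisfy (\ref{f2}), the sequence $(x_j,w_j)$ has the form C.

\medskip
{\it Step 6: the rest of the support.} In each remaining case $x_j\to\infty$, and the stated formulas hold for $x_j$ $(j\ge0)$ and $w_j$ $(j\ge1)$. Suppose that $x_0>l_F$. By Lemma~2, $x_0$ has an isolated predecessor $x_{-1}$ in the support. With $a=-1$, equations (\ref{f1}) and (\ref{three}) show that $x_{-1}$ continues the arithmetic progression $(x_j)$, $(\ln x_j)$ or $(\sqrt{x_j})$, respectively. Equation (\ref{f2}) then determines $w_0$ uniquely, so $w_0$ follows the stated formula too.

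We repeat this step. In cases A and C it must stop, because $x_j$ and $\sqrt{x_j}$ are positive. In case B it either stops or produces atoms decreasing to $0$, which then carry all the mass. This proves the theorem. \hfill$\Box$

\subsection{Proof of Theorem 2}

Lemmas 2--4 provide an increasing sequence of atoms on which $\Phi(x,h(x))=0$, where $\deg_y\Phi\le2$. Taking the real or the imaginary parts of the coefficients of $\Phi$ gives (\ref{quad}). \hfill$\Box$

\subsection{Proof of Theorem 3}

Consider the plane vectors
\[
A_j=(x_j,h(x_j)),\qquad D_j=A_{j+1}-A_j,\qquad Q_j=w_j\,(1,h'(x_j)).
\]
Since $h'$ is strictly monotone, $D_j$ and $D_{j+1}$ are linearly independent. Equation (\ref{main}) says that $\sum_{a<j<b}Q_j$ is parallel to $A_b-A_a$.

Assume (\ref{conic}). There are vectors $A,U,V$ with $A_j=A+jU+j^2V$ if $\tau=1$, and with $A_j=A+q^jU+q^{-j}V$ if $2\tau=q+1/q>2$. In both cases the direction of $A_b-A_a$ depends only on $a+b$. Also $A_{j+1}-A_{j-1}$ is parallel to the tangent of this conic at $A_j$, which justifies Remark (iii). The stated odds have infinite sum, so they define a law. For this law $Q_j=c(A_{j+1}-A_{j-1})$, and therefore
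\[
\sum_{a<j<b}Q_j=c\,[(A_b-A_a)+(A_{b-1}-A_{a+1})].
\]
This is parallel to $A_b-A_a$, so (\ref{main}) holds.

Conversely, let $F$ be a solution not of exponential type, and take $(x_j)$ from Lemma~3. For $1\le a<b$, the non-zero vector $Q_a+\cdots+Q_b$ is parallel to $A_{b+1}-A_{a-1}$ by (\ref{main}), and to $A_b-A_a$ by (\ref{weak}). Taking $(a,b)=(j,j+1)$ gives $D_{j-1}+D_{j+1}=2\tau_jD_j$ for some $\tau_j$. Taking $(a,b)=(j,j+2)$ shows that $\tau_jD_j+\tau_{j+1}D_{j+1}$ is parallel to $D_j+D_{j+1}$. So $\tau_j=\tau$ is constant, and the two recurrences in (\ref{conic}) follow by summation. We have $\tau\ge1$, since otherwise the first coordinate of $D_j$ could not remain positive.

Equation (\ref{main}) at $(x_{j-1},x_{j+1})$ gives the last condition in (\ref{conic}). Thus $Q_j=c_j(D_{j-1}+D_j)$ for some $c_j>0$. Since $Q_j+Q_{j+1}$ is parallel to $D_j$, we get $c_j=c_{j+1}$, which is the formula for $w_j$.

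Finally, suppose that $(x_j)$ is bounded. The first coordinate of $D_j$ then tends to zero, so $\tau>1$ and this coordinate is a multiple of $q^{-j}$, where $q>1$. The second coordinate is an independent solution of the same recurrence, so it is unbounded. Hence $h(x_j)$ is unbounded, and $x_j$ tends to the right endpoint of $I$. But $\sum w_j<\infty$, so $P(X>x_j)$ does not tend to zero. This contradicts (H) and completes the proof. \hfill$\Box$

\section{Monotone transformations and examples}

Let $Y$ have no atom at its right endpoint, and let $Y(n)$ be its record values. As before, $n=k+1$. The first corollary solves the three mean-value equations without assuming that $Y$ is continuous.

\medskip
{\bf Corollary 1.} {\it Let $g$ be positive and strictly monotone on an interval containing the values of $Y$, and put
\[
\mathcal E(u,v)=E[g(Y(n))\mid Y(n-k)=u,\ Y(n+r)=v].
\]

A. For increasing $g$, $\mathcal E(u,v)=(rg(u)+kg(v))/s$ a.s. if and only if the law of $g(Y)$ is of exponential type or as in Theorem 1A.

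B. For decreasing $g$, $\mathcal E(u,v)=g(u)^{r/s}g(v)^{k/s}$ a.s. if and only if the law of $g(Y)^{-1/s}$ is of exponential type or as in Theorem 1B.

C. For decreasing $g$ and $k=r=1$, $\mathcal E(u,v)=2g(u)g(v)/(g(u)+g(v))$ a.s. if and only if the law of $g(Y)^{-2}$ is of exponential type or as in Theorem 1C.}

\medskip
{\bf Proof.} Each of the three variables is a strictly increasing function of $Y$. Such a function maps records to records and creates no atom at the right endpoint. Apply Theorem~1 and (\ref{three}). \hfill$\Box$

\medskip
For many other functions, continuity is a consequence of the equation.

\medskip
{\bf Corollary 2.} {\it Let $X>0$ have no atom at $l_F$ or $r_F$. Let $\psi(x)$ be $\ln x$, or $e^{\beta x}$ with $\beta\ne0$, or $x^p$ with $p\ne0$ and $(p,k,r)$ not as in Theorem 1A--C. Then (\ref{reg}) holds if and only if $F(x)=1-e^{-c(x-l_F)}$ for $x\ge l_F$, with some $c>0$.}

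\medskip
{\bf Proof.} Powers are covered by Theorem~1. In the other two cases take $h$ proportional to $x^m\ln x$ or to $e^{\beta x}$. The left side of (\ref{quad}) is then analytic on $(0,\infty)$ and non-zero for all large $x$. It cannot vanish along an infinite increasing sequence, so Theorem~2 applies. \hfill$\Box$

\medskip
{\bf Example 1 (Rayleigh distribution and increasing runs).} By Corollary~1C with $g(y)=1/y$, the Rayleigh law $P(Y>y)=e^{-cy^2}$ satisfies
\[
E[1/Y(n)\mid Y(n-1)=u,\ Y(n+1)=v]=\frac2{u+v}.
\]
Now let $Y$ be the length of the initial increasing run in a sequence of independent uniform variables. Then $P(Y\ge j)=1/j!$, and the odds at $j$ equal $j$. So $Y^2$ has a law of the form C, and this integer-valued variable satisfies the same relation.

\medskip
{\bf Example 2 (Weibull distribution).} For $\alpha>0$, the law $P(Y>y)=\exp(-cy^\alpha)$ satisfies
\[
E[Y(n)^{-\alpha(k+r)}\mid Y(n-k)=u,\ Y(n+r)=v]=u^{-\alpha r}v^{-\alpha k}.
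\]
For $r=1$, Example~1 of Yanev et al. (2008) shows that this relation characterizes the Weibull laws of shape $\alpha$ among continuous laws with endpoints $0$ and $\infty$. By Corollary~1B it also holds for the law on $\{q^{j/\alpha}:j\in\mathbb Z\}$, $q>1$, given by
\[
P(Y>q^{j/\alpha})=\prod_{i\le j}(1+cq^i)^{-1}.
\]
This law has the same endpoints and no atom at either of them, and it satisfies the relation for all $n$, $k$ and $r$ at once. So even the whole family of these equations does not imply continuity.

\section*{References}

\noindent Bairamov, I., Ahsanullah, M. and Pakes, A.G. (2005) A characterization of continuous distributions via regression on pairs of record values. Aust. N.Z. J. Stat. 47:543-547

\smallskip\noindent Karczewski, R. and Weso{\l}owski, J. (2015) Linearity of regression for weak records, revisited. arXiv:1511.00224

\smallskip\noindent Nevzorov, V.B. (2001) Records: mathematical theory. Providence, RI: American Mathematical Society

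\smallskip\noindent Srivastava, R.C. (1979) Two characterizations of the geometric distribution by record values. Sankhy\=a Ser. B 40:276-278

\smallskip\noindent Stanley, R.P. (1974) Combinatorial reciprocity theorems. Adv. Math. 14:194-253

\smallskip\noindent Vervaat, W. (1973) Limit theorems for records from discrete distributions. Stoch. Proc. Appl. 1:317-334

\smallskip\noindent Weso{\l}owski, J. and Ahsanullah, M. (2001) Linearity of regression for non-adjacent weak records. Statist. Sinica 11:39-52

\smallskip\noindent Yanev, G.P. (2012) Characterization of exponential distribution via regression of one record value on two non-adjacent record values. Metrika 75:743-760

\smallskip\noindent Yanev, G.P. (2017) Characterization of exponential distribution through bivariate regression of record values revisited. arXiv:1702.06195

\smallskip\noindent Yanev, G.P., Ahsanullah, M. and Beg, M.I. (2008) Characterizations of probability distributions via bivariate regression of record values. Metrika 68:51-64

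\end{document}
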